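# Graph reconstruction and partial identification

Claude

*Autonomous unpublished manuscript*

**Abstract** The Kelly–Ulam conjecture states that a graph on $n\ge 3$ vertices is determined by its $n$ unlabeled vertex-deleted subgraphs. We prove it for every graph in which some $cn$ vertices identify all the others through their adjacencies, where $c>0$ is an absolute constant. No assumption is made on degrees, connectivity or symmetry. Consequently, in any counterexample a constant fraction of the vertices have a near twin, that is, another vertex whose neighborhood differs in a bounded number of places. The theorem also implies Harary's edge reconstruction conjecture for all graphs whose average degree exceeds an absolute constant, which improves Müller's bound of $n\log_2 n$ edges to $O(n)$. The proof identifies the vertices one at a time and compares, at each step, the imposters of a vertex with its symmetric copies. Its main ingredient is that in every non-reconstructible graph this process can be carried out at linear total cost.

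**Keywords** Graph reconstruction · Partial identification · Locating sets

## 1 Introduction

A graph can be viewed as a population of vectors, the rows of its adjacency matrix. Wigderson and Yehudayoff (2016) recover a population from lossy samples by giving each individual a few features that identify it, perhaps only partially, and keeping track of its imposters. They list the Kelly–Ulam conjecture among the recovery problems that lie outside their model, and suggest that partial identification may have further uses.

In this work we use it on that conjecture. The new difficulty is that the features are themselves vertices, and have no names. Even when a small set of features identifies every individual, that set may fit into the graph in a huge number of ways.

*A roadmap* Section 1.1 states the problem and the results. Section 1.2 defines the parameter that controls the proof, and Sect. 1.3 explains how it is bounded. Section 1.4 discusses earlier work.

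### 1.1 The reconstruction problem

Suppose that a network is recorded $n$ times. Each record omits a different member, and all names are erased. The question is whether the records determine the network.

#### 1.1.1 Definitions and results

Graphs are finite and simple. The *deck* of $G$ is the multiset of isomorphism types of the graphs $G-v$. Two non-isomorphic graphs on $n\ge3$ vertices with the same deck are *mates*. A graph is *reconstructible* if it has no mate. The conjecture says that mates do not exist.

A set $T$ of vertices is *locating* if the sets $N(v)\cap T$, for $v\notin T$, are distinct. In other words, $T$ serves as an ID for every other vertex.

**Theorem 1.1** *There is an absolute constant $c>0$ such that every graph on $n\ge3$ vertices with a locating set of size at most $cn$ is reconstructible.*

The same statement with $c=1$ is the full conjecture. Our constant is very small, and we do not try to optimize it.

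Call two distinct vertices *$C$-near twins* if at most $C$ other vertices are adjacent to exactly one of them.

**Corollary 1.2** *There are absolute constants $C,c'>0$ such that a graph on $n\ge3$ vertices is reconstructible whenever at most $c'n$ of its vertices have a $C$-near twin. In particular, every graph with no $K_{2,t}$ subgraph and minimum degree at least $t+C$ is reconstructible.*

Harary (1964) conjectured that every graph with at least four edges is *edge-reconstructible*, that is, determined by the multiset of its unlabeled edge-deleted subgraphs.

**Corollary 1.3** *There is an absolute constant $C$ such that every graph with $n$ vertices and at least $Cn$ edges is edge-reconstructible.*

### 1.2 Orders and their cost

A set $T$ partitions $V\setminus T$ into *cells*, according to the neighborhood in $T$. The cell of $v$ is its set of imposters when $T$ is used as a partial ID.

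Given an order $t_1,\dots,t_n$ of the vertices, write $T_i=\{t_1,\dots,t_i\}$. Let $\sigma_i$ be the size of the cell of $t_i$ with respect to $T_{i-1}$. Let $o_i$ be the size of the orbit of $t_i$ under the automorphisms that fix $T_{i-1}$ pointwise. The orbit lies in the cell, and its members are harmless imposters. We therefore set $\rho_i=\sigma_i/o_i\ge1$ and define
$$\mathsf{cost}(G)=\min_{\text{orders}}\ \sum_{i=1}^n\rho_i^{\alpha},\qquad \alpha=\frac1{1000}.$$

Theorem 1.1 follows from the next two statements.

**Theorem 1.4** *There is an absolute constant $C_0$ such that every $n$-vertex graph that has a mate has cost at most $C_0n$.*

**Proposition 1.5** *For every $C_0$ there is $c>0$ such that if two mates have cost at most $C_0n$, then neither has a locating set of size at most $cn$.*

### 1.3 Cheap orders

Not every graph has linear cost. Consider a vertex to which many small, pairwise non-isomorphic graphs are attached. The first vertex chosen in one of them typically has many imposters and few symmetric copies.

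We show that structures of this kind, which we call *swarms*, are the only obstruction. We then show that a graph with a mate has no swarm with many types of pieces. Such a swarm would force a large induced subgraph to have many essentially different embeddings, and the number of these embeddings is itself bounded in terms of the cost. The resulting inequality has $\mathsf{cost}(G)/n$ on one side and a power of its logarithm on the other.

### 1.4 Discussion and related work

*Vertex reconstruction* The conjecture is known for trees (Kelly 1957), for a number of other structured classes, and for almost all graphs (Müller 1976; Bollobás 1990). See Bondy (1991) and Dufresne et al. (2026) for surveys. The proofs for almost all graphs use the fact that large induced subgraphs are rigid and pairwise non-isomorphic. A locating set gives no such guarantee. Ivanov (2026) showed that non-isomorphic graphs can share an arbitrarily large fraction of their decks.

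*Edge reconstruction* Following Lovász (1972), Müller (1977) proved the edge conjecture for graphs with more than $n\log_2 n$ edges. To our knowledge, no published condition on the number of edges alone has a smaller order of magnitude. Nash-Williams (1978) isolated the counting lemma behind these results, and Pyber (1990) used it for large Hamiltonian graphs. As in those works, we compare an exponential lower bound on a number of embeddings with an upper bound that comes from a subgraph with few automorphisms.

*Identification* The notions of partial ID and imposter are taken from Wigderson and Yehudayoff (2016), though our cost differs from theirs. We also use their observation that any set of $K$ binary vectors has a member that is identified by at most $\log_2K$ coordinates. Identifying vertices by their adjacency to a few chosen ones is a standard tool in isomorphism testing (Babai 1980; Goldberg 1983).

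*Other tools* The nested optimal swarms of Sect. 2 are an instance of the principal partition of a submodular function. The rank argument of Sect. 4.3 is in the spirit of the partial derivative method (Nisan and Wigderson 1997).

### 1.5 Organization and conventions

Section 2 studies swarms and Sect. 3 constructs orders. Both apply to all graphs. Section 4 proves Theorem 1.4. Section 5 proves Proposition 1.5 and the corollaries.

Logarithms are to base 2, and implied constants are absolute. An *embedding* is an isomorphism onto an induced subgraph. The proof of Theorem 1.1 uses two known facts.

- **Kelly's lemma** (Kelly 1957). If $G,H$ are mates and $F$ has fewer than $n$ vertices, then $G$ and $H$ have equally many induced subgraphs isomorphic to $F$.
- **Subgroup chains** (Babai 1986). A strictly decreasing chain of subgroups of $S_m$ has at most $2m$ steps.

We often use the following estimates. Let $M=\mathsf{cost}(G)\ge n$, let $1\le q\le n$ and $\lambda\ge1$, and let $J$ be a set of $j\le\lambda q$ positions in an optimal order. Then
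$$\binom nj\le\Big(\frac{eM}q\Big)^{\lambda q},\qquad \prod_{i\in J}\rho_i\le\Big(\frac{eM}q\Big)^{\lambda q/\alpha}.\tag{1.1}$$
Indeed, $\binom nj$ and $\prod_J\rho_i^\alpha$ are both at most $(eM/j)^j$, the latter by the AM–GM inequality. In particular, $n\le(eM/q)^q$.

## 2 Swarms

Fix an integer $s\ge1$. An *$s$-swarm* in a graph $X$ is a possibly empty set $L$ of vertices with two partitions, one into *pieces* of size at most $s$ and one into *classes*, such that:

> $(\star)$ Two vertices $w,w'$ of the same class have the same neighbors outside the pieces of $w$ and $w'$.

Discarding pieces from $L$, or restricting to an induced subgraph, yields another swarm. A swarm is *thick* if every class meets at least $2s+3$ pieces. In this section we show that thick swarms are canonical.

### 2.1 Centers and links

The *center* $\mathsf{cen}(P)$ of a class $P$ in a thick swarm is the set of vertices $u$ that are adjacent to the members of $P$ outside the piece of $u$. Here a vertex outside $L$ has an empty piece. By $(\star)$, $u$ is adjacent to all of these members or to none. For $w\in P$ we have
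$$N(w)\,\triangle\,\mathsf{cen}(P)\subseteq\text{the piece of }w.\tag{2.1}$$

**Claim 2.1** *Let $L_1,L_2$ be thick $s$-swarms in $X$, possibly equal. Every center of one contains or avoids every class of the other. A vertex that belongs to both has the same center in both.*

*Proof* Two vertices in one class of $L_1$ are distinguished by at most $2s$ vertices. If exactly one of them were in the center of a class $P$ of $L_2$, then at least $2s+1$ members of $P$ would distinguish them. This proves the first statement.

By (2.1), the two centers of a common vertex differ in at most $2s$ vertices, all in $L_1\cup L_2$. By the first statement, if they differ at all then they differ on a whole class, which is too large. □

For classes $P,Q$ of a thick swarm, let $\beta(P,Q)\in\{0,1\}$ record whether $Q\subseteq\mathsf{cen}(P)$. It equals the adjacency of any $w\in P$ and $u\in Q$ in different pieces, so it is symmetric. Distinct vertices $w\in P$ and $u\in Q$ are *linked* if their adjacency differs from $\beta(P,Q)$. The vertices linked to $w$ are exactly the members of $N(w)\triangle\mathsf{cen}(P)$ other than $w$.

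We *reduce* a thick swarm by merging classes with equal centers and splitting each piece into the connected components of its links. Since (2.1) still holds, the result is a thick swarm with the same centers.

By Claim 2.1, a common vertex of two reduced swarms has the same links in both. Hence two of their pieces that intersect are equal, and their union is again a reduced swarm. So $X$ has a largest reduced swarm $L_{\max}$, and every reduced swarm is a union of its pieces.

Two pieces of $L_{\max}$ have the same *type* if some bijection between them preserves classes, links and non-links. Exchanging two such pieces and fixing all other vertices is an automorphism of $X$.

### 2.2 Optimal swarms

For an irrational $\theta\ge5s^2$, the *price* of a swarm is
$$|V(X)\setminus L|+\theta\cdot(\text{number of classes}).$$
Let $\Phi_\theta(X)$ be the least price of an $s$-swarm in $X$. It is at most $|V(X)|$, and it does not increase when we pass to an induced subgraph.

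**Lemma 2.2** (Properties of optimal swarms)

(a) *Exactly one reduced swarm $L_\theta(X)$ has price $\Phi_\theta(X)$. Each of its classes meets more than $\theta/s$ pieces.*

(b) *If $\theta'>\theta$ then $L_{\theta'}\subseteq L_\theta$.*

(c) *Let $R$ be a union of pieces of $L_{\max}$. If every class that meets $R$ has more than $\theta$ vertices in $R$, then $R\subseteq L_\theta$.*

(d) *Let $X'$ be an induced subgraph of $X$ with $\Phi_\theta(X')=\Phi_\theta(X)$. Then $X'$ contains all vertices outside $L_\theta(X)$ and meets every class of $L_\theta(X)$. The swarm $L_\theta(X')$, with its classes, centers and links, is the restriction of $L_\theta(X)$.*

(e) *Let $A,R$ be disjoint unions of pieces of $L_{\max}$. If every class that meets $A\cup R$ meets more than $\theta$ pieces of $R$, then $\Phi_\theta(X-A)=\Phi_\theta(X)$.*

*Proof* (a) If a class meets at most $\theta/s$ pieces, discarding them lowers the price. So every optimal swarm is thick. Reducing it does not raise its price, and therefore merges no classes. On unions of pieces of $L_{\max}$ the price is submodular, so the union of two optimal swarms is optimal. Since $\theta$ is irrational, all optimal swarms have equally many vertices. Uniqueness follows.

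(b) Suppose that $L_{\theta'}\setminus L_\theta$ has $m>0$ vertices and meets $k$ classes that avoid $L_\theta$. Removing it from $L_{\theta'}$ removes these classes, so $m\ge\theta'k$. Adding it to $L_\theta$ then lowers the $\theta$-price, a contradiction.

(c) If $R\not\subseteq L_\theta$, adding $R$ lowers the price, because every new class brings more than $\theta$ new vertices.

(d) The restriction of $L_\theta(X)$ has price at most $\Phi_\theta(X)$, with equality only if no class and no vertex outside the swarm was lost. Equality must hold, so the restriction is optimal, and hence thick. By their definitions, its centers and links are the restricted ones.

(e) The swarm $R$ is thick in $X-A$ and has the same links there. By (c), its pieces are pieces of $L^\circ=L_\theta(X-A)$. Add the pieces of $A$ to $L^\circ$, placing each vertex in the class of its classmates in $R$. It suffices to show that the result satisfies $(\star)$ in $X$, since its price is $\Phi_\theta(X-A)$.

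Let $w,w'$ share a class, and let $u$ lie outside their pieces. One at a time, replace each of these three vertices that lies in $A$ by an $L_{\max}$-classmate in $R$, taken from a piece that contains neither of the other two. By $(\star)$ for $L_{\max}$, this preserves the adjacency of $u$ to $w$ and to $w'$. Now apply $(\star)$ for $L^\circ$. □

For $j\ge0$ put
$$\theta_j=5\sqrt2\,s^2\,2^j,\qquad\Theta_j=8s^2\theta_j.$$
An *$s$-piece* is a piece of $L_{\Theta_0}$. Its *height* $h(x)$ is the largest $\Theta_j$ such that $x\subseteq L_{\Theta_j}$. Its *multiplicity* $a(x)$ is the number of pieces of its type. Automorphisms preserve every $L_\theta$, so the height depends only on the type. Applying (c) to all pieces of one type gives
$$a(x)\le2h(x).\tag{2.2}$$

Let $q_j$ be the number of classes of $L_{\theta_j}$. Then $\Phi_{\theta_0}\ge\theta_0q_0$. Evaluating $L_{\theta_j}$ at the price $\theta_{j-1}$ gives $\Phi_{\theta_j}-\Phi_{\theta_{j-1}}\ge\theta_jq_j/2$. Hence
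$$\sum_j\theta_jq_j\le2|V(X)|.\tag{2.3}$$

## 3 Constructing an order

We build an order by adding vertices to a set $T$, which we call *pinning* them. Progress is measured by
$$\Psi(T)=4|T|+\sum_{\text{cells }P}\sqrt{|P|}\ \le\ 4n.$$

For $u\notin T$ and a cell $P$, let $f_u(P)\in\{0,1\}$ be the majority adjacency of $u$ to $P\setminus\{u\}$, with ties broken arbitrarily. The vertices of $P\setminus\{u\}$ with the other adjacency are *exceptions* of $u$.

Splitting $k\le0.6m$ vertices off a cell of size $m$ raises $\Psi$ by at least $\sqrt k/2$. Hence pinning a vertex with $k$ exceptions in total raises $\Psi$ by at least
$$3+\sqrt k/2.\tag{3.1}$$

The *charge* for a pin is the size of its current cell raised to the power $\alpha$. A nonempty sequence of pins is *profitable* if it raises $\Psi$ by at least $\varepsilon$ times its total charge. Here $\varepsilon\le1/8$ is a sufficiently small absolute constant.

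**Lemma 3.1** *Suppose that $T\ne V$ and no sequence is profitable. Then for some power of two $s$ there is an $s$-piece $x$, disjoint from $T$, such that $s/2<|x|\le s$ and some vertex of $x$ lies in a cell of size $O(s^4h(x))$.*

The lemma is proved in Sects. 3.1 and 3.2. It justifies the following procedure.

> ***Order construction***
>
> **Initialize:** Set $T=\emptyset$.
>
> **Iterate:** While $T\neq V$, pin a profitable sequence if there is one. Otherwise pin the vertex given by Lemma 3.1.
>
> **Output:** The order in which the vertices were pinned.

**Corollary 3.2** *Every graph satisfies*
$$\mathsf{cost}(G)\le O(n)+\sum_{s=1,2,4,\dots}O(s^{4\alpha})\sum_x\Big(\frac{h(x)}{a(x)}\Big)^\alpha,$$
*where $x$ ranges over the $s$-pieces with more than $s/2$ vertices.*

*Proof* Profitable sequences contribute at most $4n/\varepsilon$. Consider a pin from Lemma 3.1, and let $b$ be the number of pieces of the type of $x$ that are disjoint from the current $T$. Exchanging $x$ with these pieces shows that $o_i\ge b$. So $\rho_i=O(s^4h(x)/b)$.

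For a fixed $s$ and a fixed type, the values of $b$ at successive pins of this kind strictly decrease. Now use $\sum_{b\le a}b^{-\alpha}\le2a^{1-\alpha}$. □

### 3.1 Exceptions do not spread

Assume the hypothesis of Lemma 3.1. No single pin is profitable, so (3.1) has two consequences. All cells are larger than a constant of our choice, provided that $\varepsilon$ is small. Also, a vertex in a cell $P$ has at most $|P|^{2\alpha}$ exceptions.

For a power of two $\sigma$, let $q(\sigma)$ count the cells with size in $[\sigma,2\sigma)$. Fix $\sigma$ maximizing $q(\sigma)\sqrt\sigma$, write $q=q(\sigma)$, and call these $q$ cells *middle*. Summing geometric series gives, for every $\Lambda\ge1$,
$$\sum_{|P|<\sigma/\Lambda}|P|=O\Big(\frac{q\sigma}{\sqrt\Lambda}\Big),\qquad\#\{P:|P|\ge\sigma/\Lambda\}=O(q\sqrt\Lambda),\qquad\sum_{|P|\ge\sqrt\sigma}|P|^{2\alpha}=O(q\sigma^{1/4+\alpha}).\tag{3.2}$$

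Call a cell *big* if its size is at least $\sqrt\sigma$, and let $Z$ be the union of the big cells. Draw an arc $u\to w$ whenever $w\in Z$ is an exception of $u$. These notions refer to the given $T$ and do not change as further vertices are pinned.

**Claim 3.3** *At most $\Delta=\sigma^{10\alpha}$ vertices are reachable from a vertex $v$ of a middle cell.*

*Proof* Otherwise there is a set $W\not\ni v$ of $m=\lceil\sigma^{9\alpha}\rceil$ vertices, each reachable from $v$ through $W$. We find a profitable sequence that starts at $v$ and continues in $W$.

Call a vertex of $Z$ *fresh* if it has not been pinned and has no arc from a pin of this sequence. The *yield* of a pin is its number of fresh out-neighbors.

As long as all yields are at most $\sigma^{1/4}$, the fresh vertices of a big cell $P$ form a current cell of size at least $0.9|P|$. The next pin, of yield $k$, then raises $\Psi$ by at least $3+\sqrt k/2$. Afterwards each of its $k$ fresh out-neighbors lies in a cell of size at most $k$. Every pin other than $v$ will be such an out-neighbor.

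If a yield ever exceeds $\sigma^{1/4}$, we stop. The gain is then at least $\sigma^{1/8}/2$ and the total charge is at most $\sigma^{11\alpha}$, so the sequence is profitable. Assume that this does not happen.

We prove the following by induction on $m'$.

> Suppose that $u$ is about to be pinned, and that $W'\subseteq W\setminus\{u\}$ consists of $m'$ fresh vertices, each reachable from $u$ through $W'$. Then we can pin $u$ and some vertices of $W'$ so that the gain, minus one eighth of the charges other than that of $u$, is at least $m'^{1/8}$.

Pin $u$. Let $k$ be its yield and put $r=3+\sqrt k/2$. If $r\ge m'^{1/8}$ we are done. Otherwise let $w_1,\dots,w_\ell$, with $1\le\ell\le k$, be the out-neighbors of $u$ in $W'$.

Partition the rest of $W'$ into sets $W_1,\dots,W_\ell$. Here $W_j$ consists of the still unassigned vertices of the rest that are reachable from $w_j$ through such vertices. For $i<j$ there is no arc from $\{w_i\}\cup W_i$ to $W_j$. So we may apply induction to any selection of the pairs $(w_j,W_j)$, in increasing order.

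Put $m_j=|W_j|$ and $p=k^\alpha/8\le r/2$. The pair $j$ contributes at least $m_j^{1/8}-p$. Let $J$ consist of an index $*$ with $m_*$ largest, together with all $j$ for which $m_j^{1/8}\ge2p$. Selecting $J$ gives at least
$$\frac r2+m_*^{1/8}+\frac12\sum_{j\in J\setminus\{*\}}m_j^{1/8}\ \ge\ \frac r2+\Big(\sum_{j\in J}m_j\Big)^{1/8},$$
by the tangent bound for $x^{1/8}$ at $m_*$. At most $k+k(2p)^8\le2k^2\le32r^4$ vertices of $W'$ lie outside the selected sets. Since $m'>r^8$ and $r\ge3$,
$$\Big(\sum_{j\in J}m_j\Big)^{1/8}\ge\frac{m'-32r^4}{m'^{7/8}}\ge m'^{1/8}-\frac{32}{r^3}\ge m'^{1/8}-\frac r2.$$
This completes the induction.

Apply the statement to $v$ and $W$. As $m^{1/8}\ge(2\sigma)^\alpha/8$, the resulting sequence is profitable, a contradiction. □

### 3.2 Finding a swarm

Let $U$ be the set of vertices reachable from the middle cells, including those cells. Then $|U|\le2q\sigma\Delta$, and every vertex of $U$ reaches at most $\Delta$ vertices.

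Choose a representative $u_Q$ in each big cell $Q$. A uniformly random choice shows that we may assume that at most $|U|\Delta/\sqrt\sigma$ vertices of $U$ have an arc to a representative. Call a vertex of $U$ *bad* if any of the following holds:

- it is a representative, or has an arc to a representative;
- it has an arc from a representative;
- it has an arc from a vertex outside $Z\cup T$.

By (3.2) there are $O(q\sigma^{0.76})$ bad vertices. If $w\in U\cap P$ is not bad, then for every big cell $Q$ both $f_w(Q)$ and $f_{u_Q}(P)$ equal the adjacency of $w$ and $u_Q$. So $f_w(Q)$ has a value $\beta(P,Q)$ that does not depend on $w$.

Whenever a cell has at most $2\Delta$ vertices of $U$ that are not bad, declare these bad too. The bound $O(q\sigma^{0.76})$ persists. On the remaining cells $\beta$ is symmetric. Otherwise every pair of vertices that are not bad, one from each of two such cells, would be joined by an arc, which is impossible with out-degrees at most $\Delta$.

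Let $L$ be the set of vertices of $U$ that are not reachable from a bad vertex. It omits $O(q\sigma^{0.77})$ vertices of $U$, so it contains at least $q\sigma/2$ vertices of middle cells. For distinct $w\in L\cap P$ and $u\in L\cap Q$, each of the arcs $w\to u$ and $u\to w$ is present exactly when their adjacency differs from $\beta(P,Q)$. Thus arcs inside $L$ are symmetric, and their components have size at most $\Delta$.

Take these components as pieces, and the nonempty sets $L\cap P$ as classes. To verify $(\star)$, let $w,w'\in L\cap P$ and let $u$ be outside their pieces.

- If $u\in T$, the two adjacencies agree by the definition of a cell.
- If $u\in Z\setminus U$ lies in the cell $Q$, there is no arc from $w$ or $w'$ to $u$. Both adjacencies equal $\beta(P,Q)$.
- In all other cases there is no arc from $u$ to $w$ or $w'$. Both adjacencies equal $f_u(P)$.

For some power of two $s\le2\Delta$, at least $q\sigma/(4s)$ vertices of middle cells lie in pieces with size in $(s/2,s]$. Keep only the pieces that contain these vertices. There are at least $q\sigma/(4s^2)$ of them.

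Let $\Lambda$ be a large constant times $s^4$, and discard the pieces that meet a cell smaller than $\sigma/\Lambda$. By (3.2), at least $q\sigma/(8s^2)$ pieces remain, and they meet $O(qs^2)$ cells. Finally, as long as some class meets at most $c_1\sigma/s^4$ pieces, discard those pieces. For a small absolute constant $c_1>0$, some pieces survive.

Since $s\le2\sigma^{0.01}$ and $\sigma$ is large, $c_1\sigma/s^4\ge\Theta_0$. The survivors therefore form a thick $s$-swarm. Its links are the arcs, so its pieces are pieces of $L_{\max}$. By Lemma 2.2(c), they are $s$-pieces of height at least $c_1\sigma/(2s^4)$. Each is disjoint from $T$ and meets a cell smaller than $2\sigma$. This proves Lemma 3.1. □

## 4 Swarms in a graph that has a mate

Throughout this section $G,H$ are mates and $M=\mathsf{cost}(G)$.

**Proposition 4.1** *Let $\theta\ge5s^2$ be irrational, let $\Theta=8s^2\theta$, and let $q$ be the number of classes of $L_\theta(G)$. If $L_\Theta(G)$ is nonempty, then*
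$$\sum_\tau\log(1+a_\tau)=O\big(s^2q\log(eM/q)\big),$$
*where $\tau$ ranges over the types of pieces in $L_\Theta(G)$, and $a_\tau$ is the multiplicity of $\tau$.*

We delete many pieces from $G$ and count, in two ways, how the remaining graph can sit in $G$ and $H$. Unless stated otherwise, classes, pieces and links refer to $L_\theta$.

### 4.1 Comparing the two graphs

For $X\in\{G,H\}$, let $g_X$ be the order of the permutation group that $\mathrm{Aut}(X)$ induces on the classes.

**Claim 4.2** *We have $\Phi_\theta(H)=\Phi_\theta(G)$ and $g_H\ge g_G/n^{3s^2}$.*

*Proof* If $\theta'\ge2s\theta$, then by Lemma 2.2(a,e), deleting one piece of $L_{\theta'}$ from a graph preserves $\Phi_\theta$. Let $A_0$ be a piece of $L_\Theta(G)$. By Kelly's lemma there is an embedding $\phi$ of $G-A_0$ into $H$. So $\Phi_\theta(H)\ge\Phi_\theta(G)$.

For the reverse inequality it suffices, by the same argument, to show that $L_{\Theta/4}(H)$ is nonempty. If $L_\Theta(G)$ has $q'$ classes then it has at least $\Theta q'$ vertices. Restrict it to a graph $G-v\cong H-v'$, and split its classes according to adjacency to $v'$. This gives a swarm in $H$ whose $(\Theta/4)$-price is at most $n-\Theta q'+1+\Theta q'/2<n$, as needed.

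By Lemma 2.2(d), $\phi$ matches the classes of $G$ with those of $H$, and the set $A'$ that it misses lies in $L_\theta(H)$. Let $W'$ be the union of the pieces that meet $A'$. Consider an automorphism $\gamma$ of $G$ that fixes the following vertices: all of $A_0$, all of $\phi^{-1}(W')$, and one vertex in each class whose match meets $A'$. These are at most $3s^2$ vertices.

Extend $\phi\gamma\phi^{-1}$ by the identity on $A'$. The adjacency of a vertex of $A'$ to vertices outside $W'$ is given by its center, and $\gamma$ preserves the corresponding center of $G$. So the extension is an automorphism of $H$. It permutes the classes as $\gamma$ does, which gives the second statement. □

### 4.2 Few censuses

Fix an optimal order of $G$. The *root* of a class is its earliest vertex. Let $W$ be the union of the pieces that contain roots, so $|W|\le sq$. Let $D=V(G)\setminus L_\theta(G)$.

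For each class that meets $L_\Theta(G)$, choose at random $\lceil\theta\rceil$ of the pieces of $L_\Theta(G)$ that meet it. Let $R$ be the union of the chosen pieces. By Lemma 2.2(a), each piece lies in $R$ with probability at most $1/4$. So for each type, with probability at least $1/2$, at least half of its pieces avoid $R$.

Put $A=L_\Theta(G)\setminus(R\cup W)$, and let $a'_\tau$ count the pieces of type $\tau$ in $A$. Since $\log(1+a/2)\ge\frac12\log(1+a)$, and $W$ has at most $q$ pieces, we can fix a choice with
$$\sum_\tau\log(1+a'_\tau)\ge\frac14\sum_\tau\log(1+a_\tau)-q.\tag{4.1}$$

Let $F=G-A$. By Lemma 2.2(e) and Claim 4.2, the graphs $F,G,H$ have the same value of $\Phi_\theta$. By Lemma 2.2(d), every embedding $\phi$ of $F$ into $X\in\{G,H\}$ maps $D$ onto $V(X)\setminus L_\theta(X)$. It also induces a bijection between the classes of $G$ and those of $X$, and it respects centers, $\beta$ and links.

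Use this bijection to name the classes of $X$ by classes of $G$. The *census* of $\phi$ is the multiset of types of the pieces of $L_\theta(X)$ under this naming. Let $K$ be the number of distinct censuses, over all embeddings into $G$ and $H$.

**Claim 4.3** $\log K=O\big(s^2q\log(eM/q)\big)$.

*Proof* Let $\Gamma$ be the group of automorphisms of $G[D\cup W]$ that preserve $W$ and permute the sets $P\cap W$ in a way that preserves $\beta$. Let $\mathbf w$ be a tuple listing $W$.

Two embeddings into $X$ with the same image of $W$ differ on $D\cup W$ by an element of $\Gamma$. Every class meets $W$, so at most $\binom n{|W|}|\Gamma\mathbf w|$ bijections of classes arise for $X$. They fall into $\mathrm{Aut}(X)$-orbits of size $g_X$, and the census is constant on each orbit. Hence
$$K\le\binom n{|W|}\,|\Gamma\mathbf w|\,\Big(\frac1{g_G}+\frac1{g_H}\Big).\tag{4.2}$$

Let $\Gamma_i\le\Gamma$ fix $T_i\cap(D\cup W)$ pointwise, and let $\Pi_i\le\mathrm{Aut}(G)$ fix $T_i$ pointwise. We first show that
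$$|\Gamma_{i-1}t_i|\le\sigma_i\qquad\text{for }t_i\in D\cup W.$$
It suffices to show that each $\gamma\in\Gamma_{i-1}$ preserves adjacency to every earlier vertex $t_j\notin D\cup W$. The class $P$ of $t_j$ has an earlier root, which $\gamma$ fixes. The neighbors of $t_j$ in $D$ are those of this root, and its neighbors in $W$ are given by $\beta(P,\cdot)$. Both sets are preserved by $\gamma$.

Put $k_i=|\Gamma_{i-1}\mathbf w|/|\Gamma_i\mathbf w|$ and $k_i'=|\Pi_{i-1}\mathbf w|/|\Pi_i\mathbf w|\ge1$. If $t_i\notin D\cup W$ then $k_i=1$. Otherwise, counting the orbit of the pair $(t_i,\mathbf w)$ in two ways gives
$$k_i=\frac{|\Gamma_{i-1}t_i|}{|(\Gamma_{i-1})_{\mathbf w}\,t_i|},\qquad k_i'=\frac{o_i}{|(\Pi_{i-1})_{\mathbf w}\,t_i|},$$
where the subscript $\mathbf w$ denotes the stabilizer of the tuple. Every element of $(\Pi_{i-1})_{\mathbf w}$ restricts to an element of $(\Gamma_{i-1})_{\mathbf w}$. So $k_i\le\rho_ik_i'$.

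The groups $\Gamma_i$ induce a chain of permutation groups on $W$. Thus the set $J=\{i:k_i>1\}$ has at most $2sq$ elements, and by (1.1),
$$|\Gamma\mathbf w|=\prod_{i\in J}k_i\le|\Pi_0\mathbf w|\prod_{i\in J}\rho_i\le|\Pi_0\mathbf w|\,(eM/q)^{O(sq)}.$$

The image of $\mathbf w$ under an automorphism of $G$ is determined by a permutation of the classes, an image for each root, and a bijection for each of at most $q$ pieces. Therefore $|\Pi_0\mathbf w|\le g_G(n/q)^q(s!)^q$. Note that $s\le\theta\le n/q$. The claim now follows from (4.2), Claim 4.2 and (1.1). □

### 4.3 Many censuses

**Claim 4.4** *If $|A|\ge3$, then $\prod_\tau(1+a_\tau')\le(n+1)^3K^2$.*

*Proof* For a function $f$ on embeddings of $F$, write
$$\langle f\rangle=\sum_{\phi:F\to G}f(\phi)-\sum_{\phi:F\to H}f(\phi).$$
For $\phi:F\to X$, let $N_\tau(\phi)$ count the injective maps from a fixed piece of type $\tau$ into $L_\theta(X)$ that preserve class names, links and non-links. Pieces are connected by links, so $N_\tau(\phi)$ depends only on the census.

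For a vector $b$ of nonnegative integers, the product $N^b=\prod_\tau N_\tau^{b_\tau}$ counts lists of such maps. Call $\phi$ together with such a list a *configuration*, and call the union of all the images its *support*.

Configurations whose support is a proper subset cancel in $\langle N^b\rangle$. Indeed, if $Y$ contains a copy of $F$, then $\Phi_\theta(X[Y])=\Phi_\theta(X)$. By Lemma 2.2(d), the classes and links inside $Y$ are then determined by the graph $X[Y]$ alone. So the number of configurations with support $Y$ depends only on the isomorphism type of $X[Y]$, and Kelly's lemma applies.

The same argument applies to pairs that consist of an embedding $\phi$ and a link of $X$. Their supports are proper because $|A|\ge3$. Since $F$ has equally many embeddings into $G$ and $H$, the two graphs have equally many links.

Say that $b$ is *full* if the pieces that it lists have, in total, as many vertices and as many links as $A$. Consider a configuration for a full $b$ whose support is $V(X)$. Its images are disjoint, and they account for all the links of $X$. So the census of $\phi$ consists of the pieces of $F$ together with the pieces listed by $b$. This has two consequences.

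- At most $K$ full vectors $b$ have $\langle N^b\rangle\ne0$.
- If $b=a'$, the configuration defines an isomorphism from $G$ to $X$. Such configurations exist for $X=G$ and not for $X=H$, so $\langle N^{a'}\rangle\ne0$.

Among the vectors $0\le b\le a'$, choose a set $\mathcal B$ of at least $\prod_\tau(1+a'_\tau)/(n+1)^3$ vectors with a common total number of vertices and a common total number of links. Consider the matrix with entries
$$\big\langle N^b\,N^{a'-b'}\big\rangle,\qquad b,b'\in\mathcal B.$$
Grouping embeddings by census shows that its rank is at most $K$.

Every vector $b+a'-b'$ is full. So the diagonal entries are nonzero, and each row has at most $K$ nonzero entries. Repeatedly choose an index and discard all indices at which its row is nonzero. This gives a nonsingular triangular submatrix of order at least $|\mathcal B|/K$. Hence $|\mathcal B|\le K^2$. □

Proposition 4.1 follows from (4.1) and Claims 4.3 and 4.4. If $|A|\le2$, it follows from (4.1) alone.

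### 4.4 Proof of Theorem 1.4

Fix $s$. For $1\le a\le2\Theta$ we have $\sqrt{a\Theta}=O(\Theta\log(1+a)/\log\Theta)$. Group the $s$-pieces by height and type, and apply (2.2) and Proposition 4.1. This gives
$$\sum_x\sqrt{\frac{h(x)}{a(x)}}\le O(s^4)\sum_{j:q_j>0}\theta_jq_j\,\frac{\log(eM/q_j)}{\log\theta_j}.$$

Put $y_j=\theta_jq_j/n$, so that $\sum_jy_j\le2$ by (2.3). We have
$$\log(eM/q_j)=\log(eM/n)+\log\theta_j+\log(1/y_j).$$
If $y_j\ge2^{-j}$ then $\log(1/y_j)\le\log\theta_j$. Otherwise $y_j\log(1/y_j)=O(2^{-j/2})$. It follows that
$$\sum_x\sqrt{h(x)/a(x)}=O\big(s^4n\log(eM/n)\big).$$

At most $2n/s$ of the $s$-pieces have more than $s/2$ vertices. By Hölder's inequality, the term of Corollary 3.2 that belongs to $s$ is at most
$$O(s^{4\alpha})\,(2n/s)^{1-2\alpha}\big(s^4n\log(eM/n)\big)^{2\alpha}=O\Big(n\,s^{-1+14\alpha}\big(\log(eM/n)\big)^{2\alpha}\Big).$$
Summing over the powers of two gives
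$$M/n=O\Big(\big(\log(eM/n)\big)^{2\alpha}\Big).$$
Hence $M/n$ is bounded by an absolute constant. □

## 5 Reconstruction from a cheap order

We now prove Proposition 1.5. Let $G,H$ be mates of cost at most $C_0n$, and suppose that $G$ has a locating set $T$ of size at most $cn$. Since $T$ is nonempty, $n\ge1/c$.

Take $v\notin T$ and an isomorphism $G-v\cong H-v'$. The image of $T$ together with $v'$ is locating in $H$. So, exchanging the graphs if necessary, we may assume that $|\mathrm{Aut}(G)|\le|\mathrm{Aut}(H)|$ and that $G$ has a locating set $T$ of size $t\le2cn$.

We enlarge $T$ to a set with few embeddings, and then show that it must have many.

### 5.1 A small set with few embeddings

Fix an optimal order of $G$. Start with the one-part partition of $T$. At step $i$, refine it by the set $\{t_i\}$ if $t_i\in T$, and by $N(t_i)\cap T$ otherwise. Let $B$ be the set of vertices at which the partition changes, so $|B|\le t$.

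Next, start with the one-part partition of $B$, and at step $i$ refine it by $N(t_i)\cap B$. Let $B'$ be the set of vertices at which this partition changes, so $|B'|\le t$. Put $Y=T\cup B\cup B'$.

Let $\Gamma$ be the group of automorphisms of $G[Y]$ that preserve $T$ and $B$. Suppose that $\gamma\in\Gamma$ fixes $B\cap T_i$ pointwise. Then it preserves every part of the first partition after step $i$. So it fixes every vertex of $Y\cap T_i$. Indeed, such a vertex either forms a part by itself, or lies outside $T$ and is identified by a union of parts.

In particular, $\gamma$ fixes $B'\cap T_i$. If $t_{i+1}\in B$, it follows that $\gamma(t_{i+1})$ lies outside $T_i$, and in the same part as $t_{i+1}$ of the second partition after step $i$. So it lies in the cell of $t_{i+1}$. Taking $i=n$ shows that only the identity fixes all of $B$. Since $|\mathrm{Aut}(G)|=\prod_io_i$,
$$|\Gamma|\le\prod_{t_i\in B}\sigma_i\le|\mathrm{Aut}(G)|\prod_{t_i\in B}\rho_i.$$

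Let $E$ be the number of embeddings of $G[Y]$ into $G$. By Kelly's lemma it is also the number of embeddings into $H$. Two embeddings with the same images of $T$, $B$ and $B'$ differ by an element of $\Gamma$. So (1.1) gives
$$K:=\frac{2E}{|\mathrm{Aut}(G)|}\le2\Big(\frac{eC_0n}t\Big)^{(3+1/\alpha)t}.\tag{5.1}$$

### 5.2 Many embeddings

The $k=n-|Y|$ vertices of $G$ outside $Y$ have distinct neighborhoods in $Y$. Call these neighborhoods the *colors* $1,\dots,k$. For an embedding $\phi$ of $G[Y]$ into $X\in\{G,H\}$, let $n_i(\phi)$ count the vertices outside $\phi(Y)$ whose neighborhood in $\phi(Y)$ is the image of color $i$. Then $\sum_in_i\le k$.

If every $n_i$ equals 1, the vertices outside $\phi(Y)$ form a labeled graph on $[k]$, which we call the *picture* of $\phi$. A picture determines $X$ up to isomorphism. So each picture that occurs comes from just one graph $X$, and from exactly $|\mathrm{Aut}(X)|$ embeddings. The number of pictures is therefore between 1 and $K$.

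Some picture has an ID of at most $\log K$ pairs of colors. To find it, repeatedly choose a pair on which the remaining pictures disagree, and keep the minority. Let $S$ be the set of colors in these pairs, so $2^{|S|}\le K^2$. Let $I(\phi)$ count the choices of one vertex of each color in $S$ that agree with the ID.

Define $\langle\cdot\rangle$ as in Sect. 4.3, now for embeddings of $G[Y]$. If $S'$ is a proper subset of $[k]\setminus S$, then $I\prod_{i\in S'}n_i$ counts embeddings of graphs with fewer than $n$ vertices. So $\langle I\prod_{i\in S'}n_i\rangle=0$. For $S'=[k]\setminus S$, only the identified picture contributes. Therefore
$$\Big|\Big\langle I\prod_{i\notin S}\big(n_i-\tfrac12\big)\Big\rangle\Big|=\Big|\Big\langle I\prod_{i\notin S}n_i\Big\rangle\Big|\ge|\mathrm{Aut}(G)|.$$

Every integer $x\ge0$ satisfies $x\le3^{x/2}$ and $|x-\frac12|\le\frac12\,3^{x/2}$. Also $I\le\prod_{i\in S}n_i$. So each of the $2E$ embeddings contributes at most $2^{|S|}(\sqrt3/2)^k$ in absolute value to the left side. We conclude that
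$$(4/3)^{k/2}\le K^3.$$
Since $k\ge(1-6c)n$ and $t\le2cn$, this contradicts (5.1) when $c$ is small enough. Proposition 1.5 and Theorem 1.1 follow. □

### 5.3 The corollaries

*Proof of Corollary 1.2* Let $c$ be as in Theorem 1.1, and put $\lambda=12/c$, $C=24\lambda^2/c$ and $c'=c/3$. Choose $T$ to maximize $\Psi(T)-\lambda|T|$. Then $|T|\le cn/3$, and by (3.1) every vertex outside $T$ has at most $4\lambda^2$ exceptions.

So at most $cn/3$ vertices are exceptions of more than $C/2$ vertices. Any two other vertices in a common cell are $C$-near twins. Add to $T$ these frequent exceptions and all vertices that have a $C$-near twin. The result is a locating set of size at most $cn$.

In a graph with no $K_{2,t}$ and minimum degree at least $t+C$, any two vertices are distinguished by at least $2C$ others. □

*Proof of Corollary 1.3* At every vertex mark three incident edges, or all of them if there are fewer. Let $e\ne e'$ be unmarked edges, and let $u$ be an end of $e$ that is not in $e'$. Three edges were marked at $u$. All three meet $e$, and at most two meet $e'$. So the marked edges form a locating set of size at most $3n$ in the line graph.

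If $G$ has at least $3n/c$ edges, its line graph is therefore reconstructible. Hemminger (1969) proved that a graph with at least four edges is edge-reconstructible if and only if its line graph is reconstructible. □

## 6 Future work

The Kelly–Ulam conjecture itself is not settled here. Corollary 1.2 reduces it to graphs with linearly many near twins. These include all graphs of small maximum degree, about which Theorem 1.1 says nothing.

A natural next step is to allow IDs for only part of the population. Is $G$ reconstructible whenever a set of $o(n)$ vertices uniquely identifies a fixed positive fraction of the others? The argument of Sect. 5.2 needs all the remaining vertices to be identified.

Population recovery succeeds even when most of every sample is erased, whereas our proof uses subgraphs that miss a single vertex. It would be interesting to know whether a graph with a locating set of size $o(n)$ is determined by its induced subgraphs on $o(n)$ vertices.
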